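# THE HIGHER CHERNOFF EXPONENTS OF SYMMETRIC QUANTUM HYPOTHESIS TESTING

Claude

*Autonomous unpublished manuscript*

We study the minimal Bayesian error probability for discriminating between $n$ copies of two states of a finite quantum system. We expand it, for every $n$, in a convergent series of nonnegative terms, each of which is an explicit integral of the $n$th power of a single-copy trace. The first term already implies the Chernoff lower bound of Nussbaum and Szkoła. The partial sums are lower bounds which increase to the exact error probability, with a relative accuracy that is uniform in the states, the dimension and $n$.

For noncommuting states $\rho_0,\rho_1$ with the same support, we determine the asymptotics of every remainder, constant included. What is left after $k-1$ terms has exact order $n^{1/2-k}e^{-n\xi_k}$, where $e^{-\xi_k}=\min_{0\le s\le1}\operatorname{Tr}[(\rho_0^{(1-s)/k}\rho_1^{s/k})^k]$. The quantum Chernoff distance is thus the first member of a strictly increasing sequence of exponents governing the optimal error.

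**1. Introduction.** When one decides between two probability laws from $n$ independent observations, the smallest Bayesian error probability decays exponentially in $n$. Chernoff [7] identified the exponent, and the method of Bahadur and Ranga Rao [3] supplies the factor of order $n^{-1/2}$ in front of the exponential.

In the quantum problem the hypotheses are tensor powers of density matrices $\rho_0$ and $\rho_1$. The optimal test is due to Helstrom and Holevo [10, 12]. Its error probability $\mathrm{Err}_n^*$ involves the trace norm of a matrix of exponentially large size, from which the asymptotics cannot be read off. Nussbaum and Szkoła [14] proved that

$$\liminf_{n\to\infty}\frac1n\log \mathrm{Err}_n^*\ \ge\ \inf_{0\le s\le1}\log\operatorname{Tr}[\rho_0^{1-s}\rho_1^s], \tag{1}$$

by comparison with a classical pair of distributions built from the two spectral decompositions. Audenaert et al. [1] proved the matching upper bound.

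Two recent papers sharpen (1). Cheng and Liu [6, Theorem 4.2] showed that the optimal error lies between $h_1$ and $2h_1$, where $h_1$ is a harmonic overlap of the Nussbaum–Szkoła distributions. Nuradha, Bhalerao, Hirche, Wilde and Xu [13, Theorem 4.18] bounded the difference between the optimal error and $h_1$ by an $\alpha$-$z$ Rényi trace [2] with $z=2$. For faithful noncommuting states the difference is therefore exponentially smaller than the error itself. Under nonlattice conditions they obtained the exact prefactor of $\mathrm{Err}_n^*$ and its expansion in powers of $1/n$. That expansion describes $h_1$ alone. To our knowledge, neither the true size of $\mathrm{Err}_n^*-h_1$ nor anything beyond it has been determined.

We show that $h_1$ is the first term of an exact series $\mathrm{Err}_n^*=h_1+h_2+\cdots$ with explicit nonnegative terms. This holds for all states. Our main result, for noncommuting states with the same support, gives the exact asymptotics of every remainder of the series. In particular, for each $k\ge1$,

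$$\lim_{n\to\infty}\frac1n\log\bigl(\mathrm{Err}_n^*-h_1-\dots-h_{k-1}\bigr)=\min_{0\le s\le1}\log\operatorname{Tr}\bigl[(\rho_0^{(1-s)/k}\rho_1^{s/k})^k\bigr]. \tag{2}$$

The case $k=1$ is the quantum Chernoff bound. The case $k=2$ shows that the upper bound of [13] has the correct exponent and is too large by a factor of order $n^{3/2}$. In general, (2) gives the $\alpha$-$z$ Rényi traces a role in hypothesis testing for every integer $z=k$.

The results are stated in Section 2. In Section 3 we obtain the series from Coulson's integral formula [8]. Its terms are shown to be nonnegative by means of Pick functions, whose use for trace inequalities goes back to Epstein [9]. The main theorem is proved in Section 4, with the help of a version of Laplace's method given in the Appendix.

**2. Mathematical setting and the main theorem.** Let $\rho_0,\rho_1$ be density matrices on $\mathbb C^d$, with prior probabilities $\eta_0,\eta_1>0$, and put

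$$A_n:=\eta_0\rho_0^{\otimes n},\qquad B_n:=\eta_1\rho_1^{\otimes n}.$$

A *test* is a matrix $0\le\Pi_n\le\mathbf 1$ on $(\mathbb C^d)^{\otimes n}$. Its *Bayesian error probability* is $\mathrm{Err}(\Pi_n):=\operatorname{Tr}[\Pi_nA_n+(\mathbf 1-\Pi_n)B_n]$. For positive semidefinite $A,B$ we write

$$m(A,B):=\min_{0\le\Pi\le\mathbf 1}\operatorname{Tr}[\Pi A+(\mathbf 1-\Pi)B]=\operatorname{Tr}A-\operatorname{Tr}(A-B)_+ . \tag{3}$$

The minimum is attained by the Holevo–Helstrom test, and $\mathrm{Err}_n^*=m(A_n,B_n)$.

The terms of the series are defined, for $k\ge1$, by

$$h_k(A,B):=\frac1{2\pi k}\int_{-\infty}^{\infty}\operatorname{Tr}[T(iy)^k]\,dy,\qquad T(z):=A(A-z)^{-1}B(B+z)^{-1}. \tag{4}$$

Since

$$\|T(iy)\|\le\min\{1,\|A\|\|B\|/y^2\}, \tag{5}$$

the integral converges and is continuous in $(A,B)$. It is real, because replacing $y$ by $-y$ conjugates the integrand. We denote the remainders and the $\alpha$-$z$ Rényi traces by

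$$R_k(A,B):=m(A,B)-\sum_{j=1}^{k-1}h_j(A,B),\qquad Q_k(s;A,B):=\operatorname{Tr}\bigl[(A^{(1-s)/k}B^{s/k})^k\bigr].$$

A second expression for $h_k$ is adapted to tensor products. Fix $k\ge1$ and $s\in(0,1)$. Let $E:=\{t\in\mathbb R^{2k}:\sum_jt_j=0\}$, with coordinates $t_1,\dots,t_{2k-1}$ and measure $dt=dt_1\cdots dt_{2k-1}$. Set $\alpha_j:=(1-s)/k$ for odd $j$ and $\alpha_j:=s/k$ for even $j$. For $t\in E$ put

$$\zeta_j:=\alpha_j+it_j,\qquad W(t):=\sum_{j\text{ even}}\zeta_j,\qquad K(t):=\frac{2^{1-2k}}{k}\,\frac{\sin\pi W(t)}{\prod_{j=1}^{2k}\sin\pi\zeta_j},$$

$$\Phi_{A,B}(t):=\operatorname{Tr}\bigl[A^{\zeta_1}B^{\zeta_2}\cdots A^{\zeta_{2k-1}}B^{\zeta_{2k}}\bigr],$$

with the convention $0^{\zeta_j}=0$. Note that $\sum_j\zeta_j=1$.

THEOREM 2.1 (Exact series). *Let $A,B$ be positive semidefinite matrices of the same size.*

(i) *There is a finite positive measure $\nu$ on $[0,1]$ such that $h_k(A,B)=\int x^{k-1}\nu(dx)$ for all $k$. In particular, $h_1\ge h_2\ge\dots\ge0$. For unit vectors $\varphi,\psi\in\mathbb C^2$ with $|\langle\varphi|\psi\rangle|^2=c$,*

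$$m\bigl(A\otimes|\varphi\rangle\langle\varphi|,\,B\otimes|\psi\rangle\langle\psi|\bigr)=\sum_{k=1}^\infty h_k(A,B)\,c^k. \tag{6}$$

*The case $c=1$ reads $m(A,B)=\sum_{k\ge1}h_k(A,B)$.*

(ii) *For every $k\ge1$ and $s\in(0,1)$,*

$$h_k(A,B)=\int_EK(t)\,\Phi_{A,B}(t)\,dt. \tag{7}$$

(iii) *There are finite constants $\Lambda(k,s)$, depending only on $k\ge1$ and $s\in(0,1)$, such that*

$$0\le R_k(A,B)\le\frac{1.6}{\sqrt k}\,m(A,B),\qquad R_k(A,B)\le\Lambda(k,s)\,Q_k(s;A,B). \tag{8}$$

For $n$ copies, (7) becomes

$$h_k(A_n,B_n)=\int_EK(t)\,\eta_0^{1-W(t)}\eta_1^{W(t)}\,\Phi_{\rho_0,\rho_1}(t)^n\,dt, \tag{9}$$

in which only $d\times d$ matrices occur.

To compare with earlier work, let $A=\sum_i\lambda_i|x_i\rangle\langle x_i|$ and $B=\sum_j\gamma_j|y_j\rangle\langle y_j|$ be spectral decompositions with the zero eigenvalues omitted. Evaluating (4) by residues gives

$$h_1(A,B)=\sum_{i,j}\frac{\lambda_i\gamma_j}{\lambda_i+\gamma_j}|\langle x_i|y_j\rangle|^2\ \ge\ \frac12\sum_{i,j}\min\{\lambda_i,\gamma_j\}|\langle x_i|y_j\rangle|^2 .$$

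Thus $h_1$ is the harmonic overlap of [6, 13]. Discarding all later terms yields inequality (10) of [14], from which (1) is derived there for arbitrary states. An integral representation of $h_1$ appears in [13, Proposition 4.21]. The last inequality in (8) is known for $k=1$ with constant $1$ [1], and for $k=2$ with constant $1/2$ [13]. Our proof covers all $k$ but does not optimize the constant.

For positive numbers $a,b$ one finds $h_k(a,b)=\frac1k\binom{2k-2}{k-1}(ab)^k(a+b)^{1-2k}$. When $a=b$ this gives $R_k/m=\binom{2k-2}{k-1}4^{1-k}\sim(\pi k)^{-1/2}$, so the uniform rate $k^{-1/2}$ in (8) is optimal.

Now suppose that $\rho_0,\rho_1$ do not commute and have the same support. Restricting to that support, we take them to be invertible. Define the *$k$th Chernoff exponent*

$$\xi_k:=-\min_{0\le s\le1}\log Q_k(s;\rho_0,\rho_1).$$

Fix a minimizer $s_k$; we shall see that $0<s_k<1$. With $s=s_k$ in the notation above, put

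$$\Psi(t):=e^{\xi_k}\Phi_{\rho_0,\rho_1}(t),\qquad \Gamma_k:=\{t\in E:|\Psi(t)|=1\},\qquad V_k:=-\bigl(\partial_{t_j}\partial_{t_l}\Psi(0)\bigr)_{j,l=1}^{2k-1}.$$

THEOREM 2.2 (Higher quantum Chernoff bounds). *Let $\rho_0,\rho_1$ be noncommuting density matrices with the same support. Then $0<\xi_1<\xi_2<\cdots$, and*

$$\lim_{k\to\infty}\xi_k=-\min_{0\le s\le1}\log\operatorname{Tr}\exp\bigl((1-s)\log\rho_0+s\log\rho_1\bigr).$$

*For each fixed $k\ge1$, as $n\to\infty$,*

$$\mathrm{Err}_n^*-\sum_{j=1}^{k-1}h_j(A_n,B_n)=\bigl(C_k(n)+o(1)\bigr)\,n^{1/2-k}\,e^{-n\xi_k}, \tag{10}$$

*and $h_k(A_n,B_n)$ has the same asymptotics. Here $\det V_k>0$, the set $\Gamma_k$ is a discrete subgroup of $E$, and*

$$C_k(n):=\frac{(2\pi)^{k-1/2}}{\sqrt{\det V_k}}\sum_{\tau\in\Gamma_k}K(\tau)\,\eta_0^{1-W(\tau)}\eta_1^{W(\tau)}\,\Psi(\tau)^n. \tag{11}$$

*The numbers $C_k(n)$, $n\in\mathbb N$, lie in a compact subinterval of $(0,\infty)$. They do not depend on $n$ in the nonlattice case, that is, when $\rho_0^{i\theta}\rho_1^{-i\theta}$ is not a multiple of $\mathbf 1$ for any real $\theta\ne0$.*

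In the form of the main theorem of [14], it follows that every sequence of tests satisfies, for all $k\ge1$,

$$\liminf_{n\to\infty}\frac1n\log\Bigl(\mathrm{Err}(\Pi_n)-\sum_{j=1}^{k-1}h_j(A_n,B_n)\Bigr)\ \ge\ -\xi_k,$$

with equality for the Holevo–Helstrom tests. When $\Gamma_k=\{0\}$, the constant is

$$C_k=\Bigl(\frac\pi2\Bigr)^{k-1/2}\frac{\eta_0^{1-s_k}\eta_1^{s_k}\,\sin\pi s_k}{k\sqrt{\det V_k}\,\bigl[\sin(\pi(1-s_k)/k)\,\sin(\pi s_k/k)\bigr]^k}.$$

For $k=1$ this is the prefactor found in [13, Theorem 4.11].

The exponents $\xi_k$ can also be described by optimal error probabilities alone. Suppose the observer receives, besides the $n$ copies, one qubit which is in a pure state $\varphi$ under the first hypothesis and $\psi$ under the second. Let $\mathrm{Err}_n^*(c)$ be the optimal error when $|\langle\varphi|\psi\rangle|^2=c$.

COROLLARY 2.3. *Under the assumptions of Theorem 2.2, for each $k\ge1$,*

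$$\sum_{j=0}^k(-1)^{k-j}\binom kj\,\mathrm{Err}_n^*(j/k)=\frac{k!}{k^k}\bigl(C_k(n)+o(1)\bigr)\,n^{1/2-k}e^{-n\xi_k}.$$

For example, an extra qubit with $c=1/2$ halves the optimal error, up to a correction of exact order $n^{-3/2}e^{-n\xi_2}$.

Neither assumption of Theorem 2.2 can simply be omitted. For commuting states all the $\xi_k$ coincide. For two pure states with squared overlap $c$, (4) gives $h_k(A_n,B_n)=h_k(\eta_0,\eta_1)c^{nk}$, with no power of $n$. Theorem 2.1 applies to states with different supports, but we do not determine the exact order of the remainders for general pairs of that kind.

**3. Proof of the series expansion.** We study the left side of (6) as a function of a complex variable $c$. For positive definite $d\times d$ matrices $A,B$, put

$$P(z,c):=\det\bigl((z-A)(z+B)+cAB\bigr)=\det(z-A)\det(z+B)\det\bigl(\mathbf 1-cT(z)\bigr). \tag{12}$$

This is a monic polynomial of degree $2d$ in $z$. By its roots we mean the roots in $z$, counted with multiplicity.

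LEMMA 3.1. *Let $A,B$ be positive definite.*

(a) *For $0\le c\le1$, the roots are the eigenvalues of $A\otimes|\varphi\rangle\langle\varphi|-B\otimes|\psi\rangle\langle\psi|$, with $\varphi,\psi$ as in* (6). *For every real $c<1$ there are $d$ positive and $d$ negative roots.*

(b) *For $\operatorname{Im}c>0$ there is no real root.*

(c) *For $|c|<1$ there is no root on the imaginary axis.*

PROOF. (a) Let $v^2=c$ and

$$M:=\begin{pmatrix}A&vA^{1/2}B^{1/2}\\-vB^{1/2}A^{1/2}&-B\end{pmatrix}.$$

Taking a Schur complement and conjugating it by $B^{1/2}$, we get

$$\det(z-M)=\det(z-A)\det\bigl(z+B+c(z-A)^{-1}AB\bigr)=P(z,c).$$

For $0\le c\le1$, choose phases so that $\langle\varphi|\psi\rangle=v\ge0$. Define $S:\mathbb C^d\oplus\mathbb C^d\to\mathbb C^d\otimes\mathbb C^2$ by $S(x,y):=A^{1/2}x\otimes\varphi+B^{1/2}y\otimes\psi$, and let $J:=\mathbf 1\oplus(-\mathbf 1)$. Then $M=JS^*S$ has the same characteristic polynomial as

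$$SJS^*=A\otimes|\varphi\rangle\langle\varphi|-B\otimes|\psi\rangle\langle\psi|.$$

If $c<1$, then $S$ is invertible and $SJS^*$ has the inertia of $J$.

For $c<0$, the number $v$ is imaginary and $M$ is self-adjoint. Its quadratic form is positive definite on the first summand and negative definite on the second, so it again has the inertia of $J$.

(b) We have $P(z,c)=\det(AB)\det\bigl(c-(\mathbf 1-zA^{-1})(\mathbf 1+zB^{-1})\bigr)$. For real $z$, the matrices $\mathbf 1-zA^{-1}$ and $\mathbf 1+zB^{-1}$ are self-adjoint and at least one of them is positive definite. Their product therefore has real spectrum.

(c) This follows from (12) and $\|T(iy)\|\le1$. □

The next lemma converts resolvents into complex powers.

LEMMA 3.2. *Let $X_1,\dots,X_{2k}$ be positive semidefinite matrices and $\theta_1,\dots,\theta_{2k}\in(-\pi,\pi)$. With products taken in increasing order of $j$,*

$$\int_0^\infty\operatorname{Tr}\prod_jX_j(X_j+re^{i\theta_j})^{-1}dr=(2\pi)^{1-2k}\int_E\Bigl(\prod_j\frac{\pi e^{-i\theta_j\zeta_j}}{\sin\pi\zeta_j}\Bigr)\operatorname{Tr}\Bigl[\prod_jX_j^{\zeta_j}\Bigr]dt.$$

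PROOF. By spectral decomposition it suffices to treat positive numbers $X_j=e^{x_j}$. The function $g_j(x):=e^{(1-\alpha_j)x}/(e^x+e^{i\theta_j})$ belongs to the Schwartz class, and Euler's beta integral gives

$$\hat g_j(t_j):=\int g_j(x)e^{-it_jx}dx=\int_0^\infty\frac{\lambda^{-\zeta_j}}{\lambda+e^{i\theta_j}}\,d\lambda=\frac{\pi e^{-i\theta_j\zeta_j}}{\sin\pi\zeta_j}.$$

Substitute $r=e^v$ and use $\sum_j\alpha_j=1$. The left side becomes $\prod_jX_j^{\alpha_j}\int\prod_jg_j(x_j-v)\,dv$. By the convolution theorem, the last integral equals $(2\pi)^{1-2k}\int_E\prod_j\hat g_j(t_j)e^{it_jx_j}\,dt$. □

PROOF OF THEOREM 2.1. 1. *A Pick function.* Assume first that $A,B$ are positive definite. By Lemma 3.1(a), each real $c_0\le-1$ is the center of an open disc of values $c$ for which no root lies on the imaginary axis. Let $\Omega$ be the union of these discs and the open unit disc. Let $\mathbb C_+$ be the open upper half-plane.

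The set $\Omega\cap\mathbb C_+$ is connected, and for $c$ in this set no root lies on either axis. Hence the number of roots in each quadrant is constant there. To find these numbers, take $c=i/2$ and deform $A$ and $B$ to $\mathbf 1$ through positive definite matrices. By Lemma 3.1(b) and (c), no root crosses an axis. At the end the roots are $\pm\sqrt{1-c}$, which lie in the second and fourth quadrants. Thus, for $c\in\Omega\cap\mathbb C_+$, the roots with positive real part are exactly those with negative imaginary part.

Writing $z_j(c)$ for the roots, we may therefore define a holomorphic function on $\Omega\cup\mathbb C_+$ by

$$f(c):=\operatorname{Tr}A-\sum_{\operatorname{Re}z_j(c)>0}z_j(c)\quad(c\in\Omega),\qquad f(c):=\operatorname{Tr}A-\sum_{\operatorname{Im}z_j(c)<0}z_j(c)\quad(c\in\mathbb C_+).$$

It maps $\mathbb C_+$ into itself, is real on $(-\infty,1)$ and vanishes at $0$. By (3) and Lemma 3.1(a), it equals the left side of (6) for $0\le c<1$.

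Nevanlinna's theorem [5, Section V.4] states that a holomorphic map of $\mathbb C_+$ into itself has the form

$$a+bc+\int\Bigl(\frac1{u-c}-\frac u{1+u^2}\Bigr)\mu(du),$$

with $a\in\mathbb R$, $b\ge0$, $\mu\ge0$ and $\int(1+u^2)^{-1}\mu(du)<\infty$. Moreover, $\mu$ vanishes on any open interval across which the map continues analytically with real values. In our case $\mu$ is carried by $[1,\infty)$. Let $\nu$ be $b\delta_0$ plus the image of $u^{-2}\mu(du)$ under $u\mapsto1/u$. Subtracting $f(0)=0$ gives

$$f(c)=\int_{[0,1]}\frac c{1-cx}\,\nu(dx),\qquad|c|<1. \tag{13}$$

2. *The Taylor coefficients.* For real $x$ we have $\int_{\mathbb R}\log|1+ix/y|\,dy=\pi|x|$. Following Coulson [8], apply this to the roots of $P(\cdot,c)$ and $P(\cdot,0)$, where $0\le c<1$. By (12),

$$\int_{\mathbb R}\log\bigl|\det(\mathbf 1-cT(iy))\bigr|\,dy=\pi\Bigl(\sum_j|z_j(c)|-\operatorname{Tr}A-\operatorname{Tr}B\Bigr)=-2\pi f(c).$$

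The second equality uses $\sum_jz_j(c)=\operatorname{Tr}A-\operatorname{Tr}B$. The integrand equals $-\operatorname{Re}\sum_kc^k\operatorname{Tr}[T(iy)^k]/k$, and (5) justifies termwise integration. Hence $f(c)=\sum_kh_k(A,B)c^k$. Comparison with (13) gives $h_k=\int x^{k-1}\nu(dx)$.

For singular $A,B$, apply this to $A+\varepsilon\mathbf 1$ and $B+\varepsilon\mathbf 1$, and let $\varepsilon\searrow0$. All moments $h_k$ converge, so the measures on $[0,1]$ converge weakly. We can then pass to the limit in (13), which proves (6) for $c<1$. The case $c=1$ follows from the continuity of $m$ and monotone convergence. This proves (i).

3. *Complex powers.* In (4), the half-line $y>0$ corresponds to Lemma 3.2 with $(X_j,\theta_j)=(A,-\pi/2)$ for odd $j$ and $(B,\pi/2)$ for even $j$. For these angles, $\prod_je^{-i\theta_j\zeta_j}=e^{i\pi(1/2-W)}$. The half-line $y<0$ gives the reciprocal factor. The two factors add up to $2\sin\pi W$, which proves (ii).

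Put $G:=A^{\alpha_1/2}B^{\alpha_2/2}$. By cyclicity of the trace,

$$\Phi_{A,B}(t)=\operatorname{Tr}[A^{it_1}GB^{it_2}G^*\cdots A^{it_{2k-1}}GB^{it_{2k}}G^*],$$

with imaginary powers taken on the supports. Hölder's inequality for Schatten norms gives $|\Phi_{A,B}(t)|\le\|G\|_{2k}^{2k}=Q_k(s;A,B)$. Lemma 3.2 with all $\theta_j=0$ now yields

$$\int_0^\infty\operatorname{Tr}\bigl[\bigl(A(A+r)^{-1}B(B+r)^{-1}\bigr)^k\bigr]dr\le\Lambda_0(k,s)\,Q_k(s;A,B), \tag{14}$$

where $\Lambda_0(k,s):=(2\pi)^{1-2k}\int_E\prod_j(\pi/|\sin\pi\zeta_j|)\,dt<\infty$.

4. *The relative bound.* By continuity, it suffices to prove (iii) for positive definite $A,B$. We use the inequality

$$f(c)\ge\bigl(1-\sqrt{1-c}\bigr)\,m(A,B),\qquad0\le c<1. \tag{15}$$

It is a special case of the supermultiplicativity of $m$ proved in [13, Theorem 3.6], and it can also be derived from Lemma 3.1 as follows. The homogeneous polynomial $\det(z^2-zx(A-B)-w^2AB)$ is monic in $z$ and equals $P(z,1-w^2)$ at $x=1$. By Lemma 3.1(a), homogeneity and continuity, all its roots are real whenever $x,w$ are real. For such a hyperbolic polynomial, the sum of the $d$ largest roots is a convex function of $(x,w)$ [4, Corollary 3.3]. So $f(1-w^2)$ is concave in $w\in(0,1]$. It vanishes at $w=1$ and tends to $m(A,B)$ as $w\to0$, which gives (15).

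By (i), $R_k=\sum_{j\ge k}h_j\ge0$. Together with (15), this implies

$$(1-c^k)R_k\le\sum_{j\ge1}(1-c^j)h_j=m(A,B)-f(c)\le\sqrt{1-c}\;m(A,B).$$

Take $c=1-1/k$. Then $c^k\le e^{-1}$, and $(1-e^{-1})^{-1}<1.6$.

5. *The bound by $Q_k$.* On $\mathbb C\setminus[1,\infty)$ define, with the principal logarithm,

$$\ell(\mu):=-\log(1-\mu)-\sum_{j=1}^{k-1}\mu^j/j.$$

For $|\mu|\le1/2$ we have $|\ell(\mu)|\le2|\mu|^k$. For $|\mu|>1/2$ we have $|\operatorname{Im}\ell(\mu)|\le\pi+\sum_{j=1}^{k-1}|\mu|^j\le(\pi+1)2^k|\mu|^k$. In both cases,

$$|\operatorname{Im}\ell(\mu)|\le5\cdot2^k|\mu|^k. \tag{16}$$

The real part has no such bound near $\mu=1$, so we express the remainder through imaginary parts only.

For $z\in\mathbb C_+$, the matrix $T(z)$ has no eigenvalue $\mu\in[1,\infty)$. Otherwise $P(z,1/\mu)=0$, contradicting Lemma 3.1(a). Hence, for fixed $0<c<1$, the function $L(z):=\operatorname{Tr}\ell(cT(z))$ is holomorphic in $\mathbb C_+$. It is bounded near $0$, since $T(0)=\mathbf 1$, and it is $O(|z|^{-2})$ at infinity. By Cauchy's theorem,

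$$I:=\int_0^\infty L(re^{i\theta})e^{i\theta}dr$$

does not depend on $\theta\in(0,\pi)$. The choice $\theta=\pi/2$ gives $\operatorname{Im}I=\pi\sum_{j\ge k}h_jc^j$. Since $\operatorname{Im}I=\operatorname{Im}(e^{-i\pi/3}I)-\operatorname{Im}(e^{-2i\pi/3}I)$, we obtain

$$\pi\sum_{j\ge k}h_jc^j=\int_0^\infty\bigl(\operatorname{Im}L(re^{i\pi/3})-\operatorname{Im}L(re^{2i\pi/3})\bigr)dr. \tag{17}$$

Let $z$ lie on one of these two rays, with $|z|=r$. Then $|x\pm z|\ge(x+r)/2$ for all $x\ge0$. Thus $a_1:=(A+r)(A-z)^{-1}$ and $b_1:=(B+r)(B+z)^{-1}$ have norm at most $2$. Put $a_0:=A(A+r)^{-1}$, $b_0:=B(B+r)^{-1}$ and $Y:=a_0^{1/2}b_0^{1/2}$. The matrix $T(z)=a_0^{1/2}a_1Yb_1b_0^{1/2}$ has the same eigenvalues $\mu_j$ as $a_1Yb_1Y^*$. By Weyl's majorant theorem and Hölder's inequality,

$$\sum_j|\mu_j|^k\le\|a_1Yb_1Y^*\|_k^k\le4^k\|Y\|_{2k}^{2k}=4^k\operatorname{Tr}[(a_0b_0)^k].$$

Insert this and (16) into (17), apply (14), and let $c\nearrow1$. The last inequality in (8) follows with $\Lambda(k,s)=4\cdot8^k\Lambda_0(k,s)$. □

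**4. Proof of the main theorem.** We evaluate (9) asymptotically and use (8) to discard the later terms. Throughout, $\rho_0,\rho_1$ are invertible and do not commute, and $Q_k(s):=Q_k(s;\rho_0,\rho_1)$.

We use the strict form of the Araki–Lieb–Thirring inequality [11]: if $X,Y$ are noncommuting positive definite matrices, then $\operatorname{Tr}[(X^{p/2}Y^pX^{p/2})^{1/p}]$ is strictly increasing in $p>0$. It gives

$$Q_{k+1}(s)<Q_k(s),\qquad0<s<1.$$

Furthermore, $Q_k(0)=Q_k(1)=1$, whereas $Q_k(1/2)\le\operatorname{Tr}[\rho_0^{1/2}\rho_1^{1/2}]<1$. Therefore $0<s_k<1$ and $0<\xi_k<\xi_{k+1}$. By the Lie product formula, $Q_k(s)$ decreases to $\operatorname{Tr}\exp((1-s)\log\rho_0+s\log\rho_1)$. Interchanging the infima over $k$ and $s$ gives the asserted limit of $\xi_k$.

Now fix $k$, and put $s:=s_k$ and $N:=2k$. Let $\sigma_j:=\rho_0$ for odd $j$ and $\sigma_j:=\rho_1$ for even $j$. Let $\mathbb U$ be the compact abelian group of tuples $u=(u_1,\dots,u_N)$ in which $u_j$ is a unitary function of $\sigma_j$. Define

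$$\Theta(u):=e^{\xi_k}\operatorname{Tr}[u_1\sigma_1^{\alpha_1}\cdots u_N\sigma_N^{\alpha_N}],\qquad\gamma(t):=(\sigma_1^{it_1},\dots,\sigma_N^{it_N}).$$

Then $\gamma:E\to\mathbb U$ is a homomorphism, and $\Psi(t)=\Theta(\gamma(t))$.

LEMMA 4.1. (a) *We have $|\Theta|\le1$. If $|\Theta(u)|=1$, then every $u_j$ commutes with both states and $u_1\cdots u_N=\Theta(u)\mathbf 1$. Consequently, $\Theta(uu')=\Theta(u)\Theta(u')$ for such $u$ and all $u'\in\mathbb U$.*

(b) *As $t\to0$ in $E$, we have $\Psi(t)=1-\frac12V(t)+O(|t|^3)$, where $V$ is the quadratic form with matrix $V_k$. The real part of $V$ is positive definite.*

PROOF. Write $G:=\rho_0^{\alpha_1/2}\rho_1^{\alpha_2/2}=DU$, with $D=(GG^*)^{1/2}$ and $U$ unitary. Since $\operatorname{Tr}D^N=Q_k(s)$, the matrix $\omega:=e^{\xi_k}D^N$ is an invertible density matrix. Put $\tilde u_j:=u_j$ for odd $j$ and $\tilde u_j:=Uu_jU^*$ for even $j$. For even $j$ we have $Gu_jG^*=D\tilde u_jD$, and so

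$$\Theta(u)=e^{\xi_k}\operatorname{Tr}[u_1Gu_2G^*\cdots u_{N-1}Gu_NG^*]=\operatorname{Tr}[\tilde u_1\omega^{1/N}\cdots\tilde u_N\omega^{1/N}]. \tag{18}$$

(a) The function $g(w):=\operatorname{Tr}[\tilde u_1\omega^{w_1}\cdots\tilde u_N\omega^{w_N}]$ is entire on the complex hyperplane $\sum_jw_j=1$. By Hölder's inequality, $|g|\le1$ wherever all $\operatorname{Re}w_j>0$. In particular, $|\Theta(u)|\le1$. If equality holds, the maximum principle shows that $g$ is identically equal to $\Theta(u)$.

A unitary matrix whose expectation in an invertible state has modulus one is a scalar. The choice $w=(0,\dots,0,1)$ thus gives $\tilde u_1\cdots\tilde u_N=\Theta(u)\mathbf 1$. For $j<N$ and real $y$, choose instead $w_j=iy$, $w_N=1-iy$ and all other entries zero. This gives

$$\tilde u_1\cdots\tilde u_j\,\omega^{iy}\,\tilde u_{j+1}\cdots\tilde u_N\,\omega^{-iy}=\Theta(u)\mathbf 1.$$

Hence all the products $\tilde u_{j+1}\cdots\tilde u_N$, $0\le j<N$, commute with $\omega$, and so does each $\tilde u_j$.

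For odd $j$, the matrix $u_j$ then commutes with $\rho_0$ and with $D^2=\rho_0^{\alpha_1/2}\rho_1^{\alpha_2}\rho_0^{\alpha_1/2}$, hence with $\rho_1$. For even $j$, it commutes with $\rho_1$ and with $U^*D^2U=\rho_1^{\alpha_2/2}\rho_0^{\alpha_1}\rho_1^{\alpha_2/2}$, hence with $\rho_0$. Every $u_j$ therefore commutes with $U=D^{-1}G$, so that $\tilde u_j=u_j$. The identity for $\Theta(uu')$ follows by collecting the factors $u_j$ inside the trace.

(b) For $u=\gamma(t)$ we have $\tilde u_j=e^{it_jX_j}$, where $X_j:=\log\rho_0$ for odd $j$ and $X_j:=U(\log\rho_1)U^*$ for even $j$. Since $s$ is an interior minimizer,

$$0=Q_k'(s)/Q_k(s)=\operatorname{Tr}[\omega X_2]-\operatorname{Tr}[\omega X_1].$$

Subtracting this common mean from every $X_j$ leaves (18) unchanged for $t\in E$. We may thus assume that $\operatorname{Tr}[\omega X_j]=0$. The expansion of (18) then has no linear term, and

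$$V(t)=\sum_jt_j^2\operatorname{Tr}[\omega X_j^2]+2\sum_{j<l}t_jt_l\operatorname{Tr}\bigl[X_j\omega^{(l-j)/N}X_l\omega^{1-(l-j)/N}\bigr].$$

Work in an eigenbasis of $\omega$, with eigenvalues $\omega_a$, and put

$$\beta_{ab}(p):=\tfrac12\bigl(\omega_a^{1-p/N}\omega_b^{p/N}+\omega_a^{p/N}\omega_b^{1-p/N}\bigr),\qquad0\le p\le N.$$

Complex conjugation of the last trace interchanges its two powers of $\omega$. Therefore

$$\operatorname{Re}V(t)=\sum_{a,b}\ \sum_{j,l=1}^N\beta_{ab}(|j-l|)\;t_j(X_j)_{ab}\;\overline{t_l(X_l)_{ab}}.$$

As $\beta_{ab}(p)=\beta_{ab}(N-p)$, the matrix $(\beta_{ab}(|j-l|))_{j,l}$ is circulant. If $\omega_a=\omega_b$, its entries all equal $\omega_a$, and it is positive semidefinite. Otherwise put $q:=(\omega_b/\omega_a)^{1/N}\ne1$. Its eigenvalues are then

$$\sum_{p=0}^{N-1}\beta_{ab}(p)e^{ip\theta}=\frac{\omega_a}2\,\frac{(1-q^N)(1-q^2)}{|1-qe^{i\theta}|^2}>0,\qquad\theta\in\frac{2\pi}N\mathbb Z.$$

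So $\operatorname{Re}V(t)\ge0$. If equality holds and $t_j\ne0$, then $(X_j)_{ab}=0$ whenever $\omega_a\ne\omega_b$; that is, $X_j$ commutes with $\omega$. As in (a), $\log\sigma_j$ then commutes with both states. This contradicts $\rho_0\rho_1\ne\rho_1\rho_0$. □

The following consequence of Lemma 4.1 is proved in the Appendix.

LEMMA 4.2. *The set $\Gamma_k$ is a discrete subgroup of $E$. For every Schwartz function $\kappa$ on $E$,*

$$n^{k-1/2}\int_E\kappa(t)\Psi(t)^ndt=I_k\,S_n+o(1),$$

*where $I_k:=\int_Ee^{-V(t)/2}dt$ and $S_n:=\sum_{\tau\in\Gamma_k}\kappa(\tau)\Psi(\tau)^n$. If the Fourier transform of $\kappa$ is strictly positive everywhere, then the numbers $S_n$ lie in a compact subinterval of $(0,\infty)$.*

PROOF OF THEOREM 2.2. The assertions about the sequence $(\xi_k)$ were proved above. Apply Lemma 4.2 to

$$\kappa(t):=K(t)\,\eta_0^{1-W(t)}\eta_1^{W(t)}.$$

By step 3 of Section 3, $K$ is a linear combination of two products of the Schwartz functions $\hat g_j(t_j)$, restricted to $E$. Hence $K$ and $\kappa$ are Schwartz functions.

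To check positivity of the Fourier transform, repeat the computation of step 3 with arbitrary positive numbers $\lambda_j=e^{x_j}$ in place of the matrices. It gives

$$\prod_j\lambda_j^{\alpha_j}\int_EK(t)e^{i\sum_jt_jx_j}dt=\frac1{2\pi k}\int_{\mathbb R}\ \prod_{j\text{ odd}}\frac{\lambda_j}{\lambda_j-iy}\prod_{j\text{ even}}\frac{\lambda_j}{\lambda_j+iy}\,dy.$$

Take independent exponential random variables with rates $\lambda_j$. Let $p_{\rm odd}$ and $p_{\rm even}$ be the densities of their sums over odd and even $j$. The integrand on the right is the characteristic function of the difference of these sums. By Fourier inversion, the right side equals $k^{-1}\int_0^\infty p_{\rm odd}(v)p_{\rm even}(v)\,dv>0$. Thus $K$ has a strictly positive Fourier transform. So does $\kappa$, because the factor $\eta_0^{1-W}\eta_1^W$ only translates the transform and multiplies it by $\eta_0^{1-s}\eta_1^s$.

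Formula (9) and Lemma 4.2 now give

$$n^{k-1/2}e^{n\xi_k}h_k(A_n,B_n)=I_kS_n+o(1),$$

with $S_n$ positive and bounded away from $0$ and $\infty$. The left side is nonnegative by Theorem 2.1(i), so $I_k$ is real and nonnegative. The Gaussian integral satisfies $I_k^2\det V_k=(2\pi)^{2k-1}$. It follows that $I_k>0$, that $\det V_k>0$, and that $I_kS_n$ is the constant (11). This proves the asymptotics of $h_k(A_n,B_n)$.

Next, $R_k=h_k+R_{k+1}$, and by (8),

$$0\le R_{k+1}(A_n,B_n)\le\Lambda(k+1,s_{k+1})\,e^{-n\xi_{k+1}}. \tag{19}$$

Since $\xi_{k+1}>\xi_k$, formula (10) follows.

Finally, let $\tau\in\Gamma_k$ and $\theta:=\sum_{j\text{ odd}}\tau_j$. Lemma 4.1(a) gives $\rho_0^{i\theta}\rho_1^{-i\theta}=\Psi(\tau)\mathbf 1$. In the nonlattice case this forces $\theta=0$ and $\Psi(\tau)=1$, so that (11) does not depend on $n$. □

PROOF OF COROLLARY 2.3. By (6), the sum in question equals $\sum_{l\ge1}\delta_lh_l(A_n,B_n)$, where

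$$\delta_l:=\sum_{j=0}^k(-1)^{k-j}\binom kj(j/k)^l.$$

By inclusion–exclusion, $\delta_l$ is the probability that $l$ independent uniform draws from $k$ objects include all of them. Thus $\delta_l=0$ for $l<k$, $\delta_k=k!/k^k$, and $0\le\delta_l\le1$ for all $l$. The claim follows from Theorem 2.2 and (19). □

## APPENDIX

The function $\Psi$ is almost periodic, so its modulus returns arbitrarily close to $1$ far from the origin. Laplace's method therefore needs a local estimate which is uniform over $E$.

PROOF OF LEMMA 4.2. 1. *The set of maxima.* By Lemma 4.1(a),

$$\Psi(\tau+t)=\Psi(\tau)\Psi(t),\qquad\tau\in\Gamma_k,\ t\in E. \tag{20}$$

Hence $\Gamma_k$ is a subgroup, and the restriction of $\Psi$ to it is a character. By Lemma 4.1(b), the origin is isolated in $\Gamma_k$, so the subgroup is discrete.

2. *A uniform local bound.* For $u\in\mathbb U$ put $\Psi_u(t):=\Theta(u\gamma(t))$. This function and its derivatives in $t$ are jointly continuous in $(u,t)$. For $u$ in the compact set $Z:=\{u:|\Theta(u)|=1\}$ we have $|\Psi_u|=|\Psi|$. The Hessian of $\log|\Psi_u|$ at $0$ is then the negative definite matrix $-\operatorname{Re}V_k$.

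By compactness, there are $\varepsilon,\delta>0$ and an open set $O\supset Z$ with the following property: for $u\in O$ and $|t|\le\delta$, we have $\Psi_u(t)\ne0$ and the Hessian of $\log|\Psi_u|$ at $t$ is at most $-\varepsilon\mathbf 1$. Let $t_u$ maximize $|\Psi_u|$ on the ball $|t|\le\delta$. Strong concavity and $|\Psi_u|\le1$ give

$$|\Psi_u(t)|\le e^{-\varepsilon|t-t_u|^2/2},\qquad u\in O,\ |t|\le\delta.$$

On the compact set $\mathbb U\setminus O$, the function $|\Theta|$ is bounded away from $1$. If $\delta$ was chosen small enough, the same is true of $|\Psi_u(t)|$, uniformly in $u\notin O$ and $|t|\le\delta$.

Every translate of $\Psi$ is one of the functions $\Psi_u$, and $\dim E=2k-1$. Hence, for some constant $C$ and all $n\ge1$,

$$\sup_{t'\in E}\int_{|t-t'|\le\delta}|\Psi(t)|^ndt\le Cn^{1/2-k}. \tag{21}$$

3. *Laplace's method.* Cover $E$ by balls of radius $\delta$ centered on a grid. By (21) and the rapid decay of $\kappa$,

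$$\lim_{R\to\infty}\ \sup_{n\ge1}\ n^{k-1/2}\int_{|t|>R}|\kappa(t)||\Psi(t)|^ndt=0.$$

Also $\sum_{\tau\in\Gamma_k}|\kappa(\tau)|<\infty$, because $\Gamma_k$ is a discrete subgroup.

Fix $R$ such that the sphere $|t|=R$ does not meet $\Gamma_k$. The ball $|t|\le R$ contains finitely many points $\tau$ of $\Gamma_k$. Outside small disjoint neighborhoods of these points, its contribution to the integral is exponentially small. Near $\tau$, substitute $t=\tau+v/\sqrt n$ and use (20). By Lemma 4.1(b), $\Psi(v/\sqrt n)^n$ converges to $e^{-V(v)/2}$ and is dominated on the rescaled neighborhood by a fixed Gaussian. The neighborhood therefore contributes

$$n^{1/2-k}\,\Psi(\tau)^n\bigl(\kappa(\tau)I_k+o(1)\bigr).$$

Summing over $\tau$ and then letting $R\to\infty$ proves the asymptotic formula.

4. *Positivity of the sum.* Identify $E$ with $\mathbb R^{2k-1}$, and suppose that $F(x):=\int_E\kappa(t)e^{it\cdot x}dt>0$ for all $x$. Every character of $\Gamma_k$ has the form $\chi(\tau)=e^{i\tau\cdot x}$. Poisson's summation formula gives

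$$\sum_{\tau\in\Gamma_k}\kappa(\tau)\chi(\tau)=\int_{\Gamma_k^\perp}F(x+y)\,dy>0,$$

where $\Gamma_k^\perp:=\{y:\tau\cdot y\in2\pi\mathbb Z\text{ for all }\tau\in\Gamma_k\}$ carries a suitably normalized Haar measure. The left side is a continuous function on the compact character group of $\Gamma_k$, so its values lie in a compact subinterval of $(0,\infty)$. Taking $\chi=\Psi^n|_{\Gamma_k}$ completes the proof. □
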